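# Atoms of the Prior and Ex Post Learning with an Unknown Share of Stubborn Agents

Claude

*Autonomous unpublished manuscript*

Abstract— **We study sequential observational learning when an unknown share of the agents is stubborn and always takes action 1. Under a two-point prior on this share, each state is known to be learned with positive probability. We ask which priors permit such ex post learning. We allow any prior supported in a compact subset of $(0,1)$, and assume that private beliefs are unbounded and, in state 1, have a smooth positive density near certainty. We show that, almost surely, the society does not learn state 0 unless the true share is an atom of the prior. Thus under every atomless prior, with or without a density, state 0 is learned with probability zero. Conversely, at each atom it is learned with probability tending to one as its initial probability tends to one. State 1 is always learned with positive probability.**

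## I. Introduction

A consumer who sees that a product sells well has two explanations. The product may be good, or many of its buyers may be people who would buy it regardless. To learn from others she must separate these explanations, and one record of purchases is her only public evidence on both.

The standard setting for such questions is the sequential model of Banerjee [1] and Bikhchandani, Hirshleifer, and Welch [2]. Smith and Sørensen [3] proved that with common preferences, unbounded private beliefs lead to learning, even if a known fraction of the agents ignores all information. They also discovered *confounded learning*, in which agents keep using their signals but their actions cease to be informative.

Acemoglu, Dahleh, Ozdaglar, and Tahbaz-Salehi [4] made the composition of the society unknown. In their model the share $\lambda$ of normal agents takes one of two values, and a strong bias among the other agents can confound learning. In the extreme case, biased agents are *stubborn* and always take action 1. For this case, [4, Corollary 3] shows that each state is nevertheless learned with positive probability. They call this ex post learning.

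Their argument uses the fact that the extreme values of $\lambda$ have positive probability. This paper asks which priors on $\lambda$ permit ex post learning. One might expect that spreading out the prior helps. Confounding requires an exact balance between beliefs, and continual news about $\lambda$ keeps disturbing that balance. There are even atomless priors under which the actions generated at any fixed social belief would reveal the state.

We show that the opposite happens. We take stubborn agents, an arbitrary prior supported in a compact subset of $(0,1)$, and a smooth version of a tail condition on signals used in [4]. Writing $\ell_0$ for the initial odds of state 1, we prove

$$\sup_{\ell_0>0}\ \mathbb P(\text{the society learns }\theta\mid\theta=0)=\text{the total mass of the atoms of the prior}.$$

Under an atomless prior, the society therefore never becomes sure that the stubborn agents are wrong, however confident it is at the start.

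The proof has three parts. First, confounding is locally stable uniformly over all priors, whereas the criterion of [3] used in [4] is finite-dimensional. Second, whenever the posterior on $\lambda$ is spread out at the scale of the current odds, confounding follows with probability bounded below. Third, an atomless prior may look almost like an atom over arbitrarily many scales. We show that a small outlying mass $w$ then causes confounding with probability at least of order $w$, and that these contributions add up across scales.

Incomplete learning from endogenous data has a long history in single-agent problems [5]–[7]. The closest work is that of Kaji, Kandori, and Yamamoto [8], [9]. They prove that a Bayesian who chooses the regressor of a linear regression almost surely fails to learn its slope, at parameters satisfying a regularity condition. As in [3] and here, the cause is that the informativeness of the next observation contracts multiplicatively. Their priors are Gaussian, so the posterior has finitely many parameters. Our model is different, and neither result implies the other. The new point here is an almost sure failure that needs no regularity of the prior, together with the identification of atoms as the exact exception.

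Other related work treats identification problems built into the signals [10], [11], unknown informativeness [12], misperceived type distributions [13], and the removal of confounding by public shocks [14].

Section II describes the model. Section III proves that state 0 is not learned away from atoms, and Section IV proves the converse. Section V concludes. The Appendix proves two lemmas on confounded beliefs.

## II. The Model

### A. Agents and Observations

The state is $\theta\in\{0,1\}$, and the initial odds of state 1 are $\ell_0\in(0,\infty)$. Independently, a share $\lambda$ is drawn from a common prior $\mathbb H$, whose set of atoms we denote by $\mathcal A$. Agents $n=1,2,\dots$ choose actions in $\{0,1\}$ in sequence.

Given $\lambda$, each agent is independently *normal* with probability $\lambda$ and *stubborn* otherwise. A normal agent wants to match the state. A stubborn agent takes action 1. Each agent sees her own type, all earlier actions, and a private signal. Given $\theta$, the signals are i.i.d. and independent of $\lambda$ and the types, and no signal reveals the state.

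This is the model of [4] with bias parameter $h=0$, except that $\mathbb H$ and $\ell_0$ are general.

*Assumption 1:* $\mathbb H$ is supported in a compact interval $\Lambda\subset(0,1)$.

### B. Private Beliefs

The private belief of an agent is the probability of state 1 given her signal, computed from even odds. Let $\mathbb G_j$ be its distribution function in state $j$.

*Assumption 2:* $\mathbb G_0$ and $\mathbb G_1$ are continuous and strictly increasing on $[0,1]$. On some interval $[r_0,1]$ with $r_0<1$, $\mathbb G_1$ is twice continuously differentiable, and $\kappa=\mathbb G_1'(1)>0$.

An example is $\mathbb G_1(r)=r^2$, $\mathbb G_0(r)=2r-r^2$. The condition $\kappa>0$ also appears in [4, Proposition 1], and it excludes Gaussian signals. We use the standard facts that $d\mathbb G_0/d\mathbb G_1=(1-r)/r$ and $\mathbb G_0>\mathbb G_1$ on $(0,1)$ [4, Lemma 1].

### C. Learning

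Let $y_n=1$ if agent $n$ takes action 0, and $y_n=0$ otherwise. Let $\mathcal F_n=\sigma(y_1,\dots,y_n)$, and let $\ell_n$ be the equilibrium odds of state 1 given $\mathcal F_n$. We write $\mathbb P_\theta$ and $\mathbb P_{\theta,\lambda}$ for probabilities conditional on $\theta$ and on $(\theta,\lambda)$.

On $\mathcal F_n$ we have $d\mathbb P_1/d\mathbb P_0=\ell_n/\ell_0$, so $\ell_n$ has an almost sure limit $\ell_\infty\in[0,\infty]$. State 0 is *learned* on a sample path if $\ell_\infty=0$, and state 1 is learned if $\ell_\infty=\infty$.

## III. Main Results: Atoms and Social Learning

### A. Equilibrium Strategies

If agent $n+1$ is normal, she takes action 0 when her private belief is below $1/(1+\ell_n)$. Put $a(\ell)=\mathbb G_0(1/(1+\ell))$ and $b(\ell)=\mathbb G_1(1/(1+\ell))$, and write $a_n=a(\ell_n)$, $b_n=b(\ell_n)$. Then

$$\mathbb P_{0,\lambda}(y_{n+1}=1\mid\mathcal F_n)=\lambda a_n,\qquad \mathbb P_{1,\lambda}(y_{n+1}=1\mid\mathcal F_n)=\lambda b_n. \tag{1}$$

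This defines $\mathbb P_{\theta,\lambda}$ for every $\lambda\in\Lambda$. We have $0<b<a<1$ for $\ell>0$. Near zero both functions are $C^2$ and $a'=\ell b'$, so

$$a(\ell)=1-O(\ell^2),\qquad b(\ell)=1-\kappa\ell+O(\ell^2). \tag{2}$$

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\Lambda$ and the signals unless stated otherwise. Constants $c_K,C_K$ may also depend on a parameter $K\ge1$. All may change from line to line.

While $\ell_n\le1$, the probabilities in (1) lie in $[c,1-c]$, and $a_n-b_n\asymp\ell_n$.

### B. Social Belief Process

Let $\mu_n$ be the law of $\lambda$ given $\mathcal F_n$ and $\theta=0$. Let $R_n(\lambda)$ be the odds of state 1 given $\mathcal F_n$ and $\lambda$. Action 0 multiplies $R_n(\lambda)$ by $b_n/a_n$, and action 1 multiplies it by $(1-\lambda b_n)/(1-\lambda a_n)$. Hence $R_n$ is nondecreasing. With $\nu_n=R_n\mu_n$ we have $\ell_n=\nu_n(\Lambda)$.

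We call a pair $(\mu,R)$ a *social belief* if $\mu$ is a probability measure on $\Lambda$ and $R$ is positive, nondecreasing and $C^1$. The social belief is a Markov process under $\mathbb P_0$. Our lemmas allow any initial social belief, so we may restart the process at stopping times.

Fix a reference point $\lambda_*\in\Lambda$ and define

$$s_{n+1}=\frac{y_{n+1}-\lambda_*a_n}{\lambda_*(1-\lambda_*a_n)},\qquad \tilde s_{n+1}=\frac{y_{n+1}-\lambda_*b_n}{\lambda_*(1-\lambda_*b_n)},$$

with partial sums $S_n$ and $\tilde S_n$. Put $\rho_n=1/R_n(\lambda_*)$ and

$$u_n(\lambda)=\prod_{i\le n}\big(1+(\lambda-\lambda_*)s_i\big),\qquad v_n(\lambda)=\rho_0R_0(\lambda)\prod_{i\le n}\big(1+(\lambda-\lambda_*)\tilde s_i\big).$$

On $\mathcal F_n$, the density of $\mathbb P_{0,\lambda}$ with respect to $\mathbb P_{0,\lambda_*}$ is $u_n(\lambda)$. The density of $\mathbb P_{1,\lambda}$ is $v_n(\lambda)/(\rho_nR_0(\lambda))$. Bayes' rule gives $v_n/u_n=\rho_nR_n$ and

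$$\mu_n=\frac{u_n\mu_0}{\int u_nd\mu_0},\qquad \nu_n=\frac{v_n\mu_0}{\rho_n\int u_nd\mu_0},\qquad \gamma_n:=\rho_n\ell_n=\frac{\int v_nd\mu_0}{\int u_nd\mu_0}. \tag{3}$$

The next four facts hold up to the first time that $\ell_n>1$. First,

$$\rho_{n+1}/\rho_n=1+\beta_n\tilde s_{n+1}=(1-\bar\beta_ns_{n+1})^{-1}, \tag{4}$$

where $\beta_n=\lambda_*(a_n-b_n)/b_n$ and $\bar\beta_n=\lambda_*(a_n-b_n)/a_n$ are both $\asymp\ell_n$. Second, since $|s_i|\asymp1$,

$$(\lambda-\lambda_*)S_n-\log u_n(\lambda)\asymp n(\lambda-\lambda_*)^2. \tag{5}$$

Third, differentiating in $\lambda$,

$$(\log R_n)'-(\log R_0)'\asymp A_n:=\sum_{i<n}(1-y_{i+1})\ell_i. \tag{6}$$

Fourth, $R_n(\lambda)$ is a $\mathbb P_{0,\lambda}$-martingale, and the increments of its logarithm have size $O(\ell_n)$ and mean $O(\ell_n^2)$. So for stopping times $\tau$,

$$\mathbb E_{0,\lambda}\Big|\log\frac{R_\tau(\lambda)}{R_0(\lambda)}\Big|\le C+C\,\mathbb E_{0,\lambda}\sum_{n<\tau}\ell_n^2. \tag{7}$$

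Write $\mu^0_n=\mu_n$ and $\mu_n^1=\nu_n/\ell_n$ for the posteriors of $\lambda$ in the two states. Let $m_n^\theta$ be their means, and let $k_n^\theta=\min_z\int|\lambda-z|^3d\mu_n^\theta$.

*Lemma 1:* The sequence $k_n^\theta$ is a $\mathbb P_\theta$-supermartingale. With $E_n=\{\ell_i\le1\text{ for all }i<n\}$,

$$\mathbb E_\theta\Big[\iint e^{cn(\lambda-\lambda')^2}d\mu^\theta_n\,d\mu^\theta_n;E_n\Big]\le C,\qquad \mathbb E_\theta[k_n^\theta;E_n]\le Cn^{-3/2}.$$

*Proof:* An infimum of martingales is a supermartingale. Let $\hat\lambda_n$ be the average over $i<n$ of $y_{i+1}/a_i$ if $\theta=0$, and of $y_{i+1}/b_i$ if $\theta=1$. Azuma's inequality gives $\mathbb E_\theta[e^{cn(\lambda-\hat\lambda_n)^2};E_n]\le C$. Conditioning on $\mathcal F_n$ and using the triangle inequality yields both bounds. ■

### C. Confounded Beliefs

The informativeness of the next action is measured by $D_n=b_nm_n^1-a_nm_n^0$. The following two lemmas are proved in the Appendix.

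*Lemma 2:* There is $\epsilon_*\in(0,1)$ such that if

$$\ell_0\le\epsilon_*,\qquad |D_0|\le\epsilon_*\ell_0,\qquad k_0^0+k_0^1\le(\epsilon_*\ell_0)^3, \tag{8}$$

then $\mathbb P_0(\ell_0/2\le\ell_\infty\le2\ell_0)\ge1/2$.

Given $\lambda_*$ and a scale $\delta>0$, we use the coordinate $x=(\lambda-\lambda_*)/\delta$.

*Definition 1:* A social belief is *$(K,\delta)$-separated* if, for some $\lambda_*\in\Lambda$,

$$\int e^{x^2/K}d(\mu+\nu/\delta)\le K,\qquad (\mu\otimes\nu)\{(\lambda,\lambda'):\lambda'-\lambda\ge\delta/K\}\ge\delta/K.$$

It is *$(K,\delta)$-regular at $\lambda_*$* if

$$\delta/K\le R(\lambda_*)\le K\delta,\qquad(\log R)'\le K/\delta,\qquad\int e^{x^2/K}d\mu\le K.$$

*Lemma 3:* If the initial social belief is $(K,\delta)$-separated and $\delta\le c_K$, then $\mathbb P_0(c_K\delta\le\ell_\infty\le\delta/c_K)\ge c_K$.

For a regular belief, $R/\delta$ lies between $K^{-1}e^{-K|x|}$ and $Ke^{K|x|}$. Together with the tail bound, this gives

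$$(K,\delta)\text{-regular and }(\mu\otimes\mu)\{|\lambda-\lambda'|\ge\delta/K\}\ge1/K\ \Longrightarrow\ (C_K,\delta)\text{-separated}. \tag{9}$$

### D. Beliefs That Resemble an Atom

The remaining difficulty is a posterior that is much narrower than the current odds. We first show that the odds then stay roughly of order $n^{-1/2}$ until the data can resolve the posterior.

*Lemma 4:* Fix $K$, and let $\epsilon>0$ be sufficiently small in terms of $K$. Let $N\ge1$ and $O=\{|\lambda-\lambda_*|>\epsilon/\sqrt N\}$. Suppose that

$$\ell_0\le\epsilon,\qquad\rho_0\le K\sqrt N,\qquad(\log R_0)'\le K\sqrt N,\qquad\int_O(1+v_0)d\mu_0\le\epsilon.$$

Then with $\mathbb P_{0,\lambda_*}$-probability at least $1-C_K\sqrt\epsilon$, for all $n\le N$,

$$\ell_n\le\sqrt\epsilon,\qquad\rho_n+|S_n|+\sum_{i<n}\ell_i\le\sqrt{N/\epsilon}, \tag{10}$$

and moreover $\gamma_n\ge1/2$ and $1/2\le\int u_nd\mu_0\le2$.

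*Proof:* We work under $\mathbb P_{0,\lambda_*}$ up to time $N$. Write $z=\lambda-\lambda_*$ and $O^+=O\cap\{z>0\}$. For a large constant $B$, put

$$g_n=1+\int_{O^+}v_nd\mu_0,\qquad\Psi_n=\int_{O^+}v_n\frac{1-e^{-Bz\rho_n}}{z\rho_n}d\mu_0.$$

Let $\tau$ be the first time that (10) fails, or $\int_Ou_nd\mu_0>\sqrt\epsilon$, or $\Psi_n>\sqrt\epsilon$.

For $n<\tau$, (5) and (6) show that $u_n$ and $v_n$ are within $C_K\sqrt\epsilon$ of 1 outside $O$. Also $v_n\le u_n$ where $z<0$. By (3), $\int u_nd\mu_0\in[1/2,2]$ and $1/2\le\gamma_n\le2g_n$. It remains to bound the probability that $\tau\le N$.

We claim that $\Psi_{n\wedge\tau}$ is a supermartingale. Since $v_n(\lambda)/\rho_n$ is a multiple of the density of $\mathbb P_{1,\lambda}$, it suffices to show that $e^{-Bz\rho_n}$ is a $\mathbb P_{1,\lambda}$-submartingale before $\tau$, for each $z>0$. By (4), it is multiplied at each step by $e^{-\omega\tilde s_{n+1}}$, where $\omega=Bz\rho_n\beta_n\ge cBz$. Under $\mathbb P_{1,\lambda}$, the variable $\tilde s_{n+1}$ has mean at most $Cz$, and it is below $-c$ with probability at least $c$. So the multiplier has mean at least $1-C\omega z+c\omega^2$, which is at least 1 for large $B$.

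Now $\Psi_0\le B\epsilon$. The nonnegative martingales $\int_Ou_nd\mu_0$ and $\ell_n\int u_nd\mu_0$ start below $\epsilon$, and $\int u_\tau d\mu_0\ge c$. Hence each way of stopping, other than the second inequality of (10), has probability at most $C\sqrt\epsilon$.

To treat that inequality, write $g_{n+1}=g_n(1+\bar z_n\tilde s_{n+1})$, where $\bar z_n=g_n^{-1}\int_{O^+}zv_nd\mu_0$. The Cauchy–Schwarz inequality and $(1-e^{-Bt})/t\ge1/(1+t)$ give

$$(g_n-1)^2\le\Psi_n\,g_n(1+\bar z_n\rho_n).$$

So if $n<\tau$ and $g_n\ge2$, then $\bar z_n\rho_n\ge g_n/(8\sqrt\epsilon)$, and therefore $\bar z_n\ge\ell_n/(16\sqrt\epsilon)$.

Let $F_n=\rho_n^2\sqrt{g_n}$. The conditional mean of $\tilde s_{n+1}$ is $\asymp\ell_n$, and $\sqrt{1+t}\le1+t/2-ct^2$ for bounded $t\geq-1$. Hence

$$\mathbb E[F_{n+1}/F_n\mid\mathcal F_n]\le1+C\ell_n^2+C\ell_n\bar z_n-c\bar z_n^2\le1+C\ell_n^2-c\bar z_n^2.$$

If $g_n\ge2$, this is at most 1. If $g_n<2$, then $\ell_n^2F_n=\gamma_n^2\sqrt{g_n}\le C$. It follows that $\mathbb E\rho^2_{\tau\wedge N}\le\mathbb EF_{\tau\wedge N}\le C_KN$.

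By (4), the mean increment of $\rho_n$ is at least $c\rho_n\ell_n^2\ge c\ell_n$. Also $\mathbb ES^2_{\tau\wedge N}\le CN$. So the sum in (10), evaluated at $\tau\wedge N$, has mean at most $C_K\sqrt N$. Markov's inequality completes the proof. ■

The next lemma shows that a small mass away from the bulk causes confounding with probability proportional to its size. The linear dependence on $w$ is what allows us to sum over scales.

*Lemma 5:* Let the initial social belief be $(K,\delta)$-regular at $\lambda_*$, with $\mu_0(x\le0)\ge1/K$ and $\mu_0(x\ge0)\ge1/K$. Let $I$ be $\{1\le x\le2\}$ or $\{-2\le x\le-1\}$, and let $w=\mu_0(I)$. If

$$\int x^2e^{x^2/K}d\mu_0\le Kw\qquad\text{and}\qquad\delta\le c_Kw,$$

then $\mathbb P_0(c_K\delta\le\ell_\infty\le\delta/c_K)\ge c_Kw$.

*Proof:* We choose constants $L,\eta,L',\epsilon,w_0$ in this order, depending only on $K$. For $w\ge w_0$ the claim follows from (9) and Lemma 3, so let $w<w_0<\epsilon$.

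We work under $\mathbb P_I=\mathbb P_0(\cdot\mid\lambda\in I)$. Since $\mathbb P_0\ge w\mathbb P_I$, Lemma 3 reduces the claim to showing that a $(C_K,\delta)$-separated belief is reached with $\mathbb P_I$-probability at least $1/2$.

Put $T=\log(1/w)$, $\hat\rho_n=\delta\rho_n$, and

$$Z_n=\int_Iu_nd\mu_0,\qquad\Phi_n=\int_{|x|>\eta}e^{x^2/(2K)}\Big(u_n+\frac{v_n}{\hat\rho_n}\Big)d\mu_0.$$

Let $\tau$ be the first time that $Z_n\ge\epsilon$ or one of the following fails:

- (i) $\ell_n\le1$;
- (ii) $n\delta^2+\delta|S_n|\le LT$;
- (iii) $\Phi_n\le L'Z_n$;
- (iv) a condition given below, which depends on $I$.

Call a time $n\le\tau$ *clean* if (i)–(iv) hold at $n$.

The density of $\mathbb P_I$ with respect to $\mathbb P_{0,\lambda_*}$ is $Z_n/w$. Before $\tau$, the probabilities that these two laws give to the next action differ by $\asymp\delta$. So the increments of $\log Z_n$ have size $O(\delta)$ and mean $\asymp\delta^2$. By Jensen's inequality, the mean increment of $Z_n^p$ is at least $cp\delta^2Z_n^p$. Therefore

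$$Z_\tau\le2\epsilon,\qquad\delta^2\mathbb E\tau\le CT,\qquad\delta^2\,\mathbb E\sum_{n<\tau}(Z_n/\epsilon)^p\le C/p\quad(0<p\le2). \tag{11}$$

Condition (i) fails with probability at most $\ell_0/w\le C_K\delta/w$. The increments of $S_n$ are bounded and have mean $O(\delta)$, so by (11), condition (ii) fails at $\tau$ with probability at most $C/L$. The ratio $\Phi_n/Z_n$ is a $\mathbb P_I$-martingale that starts below $C_K/\eta^2$, which controls (iii). We choose the constants so that each of these three failures has probability at most $0.1$.

Suppose a function $f$ satisfies $|\log f|\le CLT|x|$ on $\{|x|\le\eta\}$. Take $\eta=1/(4CL)\le1/2$. Then $|f-1|\le CLT|x|w^{-1/4}$ on this set. Since $\int x^2d\mu_0\le Kw$,

$$\int_{|x|\le\eta}f\,d\mu_0\in[0.99,1.01] \tag{12}$$

for small $w_0$. By (5), this applies to $f=u_n$ at clean times. We take $L'\epsilon\le0.01$, so that at clean times $\Phi_n\le0.02$ and $\int u_nd\mu_0\in[0.9,1.1]$.

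If $\tau$ is clean, it follows that $\mu_\tau(I)\ge\epsilon/2$ and $\mu_\tau(|x|\le\eta)\ge1/2$. The bound on $\Phi_\tau$ also controls the tail integral of Definition 1 over $\{|x|>\eta\}$.

*Case 1: $I=\{1\le x\le2\}$.* Let (iv) be the condition $R_n(\lambda_*+\delta)\le L\delta$. The left side is at most the martingale $R_n(\lambda)$, where $\lambda\in I$ is the true share. So (iv) fails with probability at most $C_K/L\le0.1$. At clean times, (6) and (iii) give

$$\nu_n(|x|\le\eta)\le R_n(\lambda_*+\delta/2)\le L\delta e^{-c\delta A_n},\qquad\nu_n(|x|>\eta)\le\delta Z_n/\epsilon.$$

For nonnegative numbers, $\ell\le p+q$ implies $\ell^2\le2p\ell+q^2$. Hence

$$(1-y_{n+1})\ell_n^2\le2L\delta e^{-c\delta A_n}(A_{n+1}-A_n)+\delta^2(Z_n/\epsilon)^2.$$

The first terms on the right sum to at most $CL$ on every path. With (11), we get $\mathbb E\sum_{n<\tau}\ell_n^2\le C_K$.

By (7), $\mathbb E|\log(R_\tau(\lambda)/\delta)|\le C_K$. Given $\mathcal F_\tau$, the law of $\lambda$ is $\mu_\tau(\cdot\mid I)$. The inequalities of Markov and Jensen now give $\nu_\tau(I)\ge c_K\delta\mu_\tau(I)$ with probability at least $0.9$. If this holds and $\tau$ is clean, the belief at $\tau$ is $(C_K,\delta)$-separated.

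*Case 2: $I=\{-2\le x\le-1\}$.* For a small constant $\alpha>0$ that does not depend on the other constants, let

$$F_n=(Z_n/\epsilon)^{\alpha^2}\big(\cosh(\alpha\hat\rho_n)+\hat\rho_n^{-1/2}\big).$$

Let (iv) be the condition that $F_n\le L$ and $\delta A_n\le LT$.

At clean times, (6) shows that (12) also applies to $f=v_n$. In addition,

$$\int_{|x|>\eta}v_nd\mu_0\le L'Z_n\hat\rho_n\le2LL'\epsilon/\alpha,$$

which we make at most $0.1$. So $\gamma_n\in[1/2,2]$ and $\ell_n\asymp\delta/\hat\rho_n$. By (4), the increments of $\hat\rho_n$ are $O(\delta)$, and

$$c\delta\ell_n-C\delta^2\le\mathbb E[\hat\rho_{n+1}-\hat\rho_n\mid\mathcal F_n]\le\delta^2(C/\hat\rho_n-c). \tag{13}$$

The second form of (4) shows that $(\hat\rho_n/\hat\rho_{n+1})^{1/2}$ has mean at most $1+C\delta\ell_n-c\ell_n^2$. The factor $(Z_{n+1}/Z_n)^{\alpha^2}$ equals $1+O(\alpha^2\delta)$ and has mean $1+O(\alpha^2\delta^2)$. By Taylor's formula, the mean increment of $F_n$ is at most $\delta^2(Z_n/\epsilon)^{\alpha^2}$ times

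$$\alpha\sinh(\alpha\hat\rho_n)\Big(\frac C{\hat\rho_n}-c\Big)+C\alpha^2\cosh(\alpha\hat\rho_n)+\hat\rho_n^{-1/2}\Big(C+\frac C{\hat\rho_n}-\frac c{\hat\rho_n^2}\Big).$$

For small $\alpha$, this expression tends to $-\infty$ both as $\hat\rho_n\to0$ and as $\hat\rho_n\to\infty$. It is therefore bounded above, and (11) gives $\mathbb EF_\tau\le C_K$.

By (13), the mean increment of $\hat\rho_n^2$ is at most $C\delta^2$, so $\mathbb E\hat\rho_\tau^2\le C_KT$. The lower bound in (13) then gives $\delta\,\mathbb EA_\tau\le C_KT$. These bounds do not depend on $L$, so (iv) fails with probability at most $0.1$ for large $L$.

If $\tau$ is clean, then $Z_\tau\ge\epsilon$ and $F_\tau\le L$, so $c_K\le\hat\rho_\tau\le C_K$. Hence $c_K\delta\le\nu_\tau(|x|\le\eta)\le C_K\delta$. Since $\mu_\tau(I)\ge\epsilon/2$, the belief at $\tau$ is $(C_K,\delta)$-separated. ■

We now add up the contributions of all scales.

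*Lemma 6:* Let the initial social belief be $(K,\delta)$-regular at a median $\lambda_*$ of $\mu_0$, where $\delta\le c_K$ and $\delta^{-2}$ is an integer. If $\mu_0(\{\lambda_*\})\le1/2$, then $\mathbb P_0(\ell_\infty>0)\ge c_K$.

*Proof:* Fix $\epsilon$ so that the conclusion of Lemma 4 has probability at least $1/2$. Since $\int v_0^2d\mu_0\le C_K$, we can fix $\epsilon_1\in(0,1/4]$, depending only on $K$, so that $\mu_0(O)\le\epsilon_1$ implies $\int_O(1+v_0)d\mu_0\le\epsilon$.

Put $\delta_j=2^{-j}\epsilon\delta$ and $x_j=(\lambda-\lambda_*)/\delta_j$. If $\mu_0(|x_0|>1)\ge\epsilon_1/2$, then (9) and Lemma 3 apply, because $\lambda_*$ is a median.

Otherwise, let $J$ be the first index with $\mu_0(|x_J|>1)>\epsilon_1$. It is finite because $\mu_0(\{\lambda_*\})\le1/2$. For $1\le j\le J$, let

$$w_j=\mu_0(1<|x_j|\le2),\qquad\bar w_j=2^{-j}+\int\min(x_j^2,x_j^{-2})\,d\mu_0.$$

Then $\sum w_j\ge\epsilon_1/2$ and $\sum\bar w_j\le4$. Call $j$ *good* if $w_j\ge\epsilon_1\bar w_j/16$. The sum of $w_j$ over good $j$ is at least $\epsilon_1/4$.

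Fix a good $j$. Lemma 4 applies with $N=4^{j-1}\delta^{-2}$, since then $O=\{|x_{j-1}|>1\}$. Its conclusion has $\mathbb P_0$-probability at least $1/4$, because the density $\int u_Nd\mu_0$ is at least $1/2$ on that event.

On that event, some $n\in[N/2,N]$ has $\ell_n\le C_K\delta_j$. Since $\gamma_n\geq1/2$, (10) and (6) give

$$c_K\delta_j\le R_n(\lambda_*)\le C_K\delta_j,\qquad(\log R_n)'\le C_K/\delta_j.$$

By (5), $d\mu_n/d\mu_0$ is at most $C_Ke^{-c_Kx_j^2}$ everywhere, and at least $c_K$ on $\{|x_j|\le2\}$. So the belief at time $n$ is $(C_K,\delta_j)$-regular, with mass at least $c_K$ on each of $\{x_j\le0\}$ and $\{x_j\ge0\}$. One of the two intervals $I$ has $\mu_n(I)\ge c_Kw_j$, and

$$\int x_j^2e^{x_j^2/C_K}d\mu_n\le C_K\bar w_j\le C_K\mu_n(I),\qquad\delta_j\le C_K\,\delta\,\mu_n(I).$$

Apply Lemma 5 at the first time that these properties hold. It gives

$$\mathbb P_0(c_K\delta_j\le\ell_\infty\le\delta_j/c_K)\ge c_Kw_j.$$

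A positive number lies in at most $C_K$ of these intervals. Summing over good $j$ completes the proof. ■

### E. Asymptotic Beliefs

*Proposition 1:* Under Assumptions 1 and 2, for every $\ell_0\in(0,\infty)$,

$$\mathbb P_0(\ell_\infty=0,\ \lambda\notin\mathcal A)=0.$$

*Proof:* Suppose that this event, which we call $G$, has positive probability. Under $\mathbb P_0$, the averages of $y_{i+1}/a_i$ converge to $\lambda$. So $G$ is determined by the actions, and $\pi_n=\mathbb P_0(G\mid\mathcal F_n)$ converges to the indicator of $G$.

After restarting from a suitable finite history, we may therefore assume that

$$\sigma=\inf\{n:\pi_n\le2/3\text{ or }\ell_n>\epsilon_*\}$$

is infinite with positive probability. On $\{\sigma=\infty\}$ we have $\pi_n\to1$. At times $n<\sigma$, condition (8) fails by Lemma 2, and the atoms of $\mu_n$ have total mass at most $1/3$.

*Step 1: occupation times.* Let $L(\delta,n)$ be the number of times $i\in[n,\sigma)$ with $\ell_i\in(\delta,2\delta]$. We claim that

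$$\delta^2\,\mathbb E_0L(\delta,n)\le C\,\mathbb E_0[\min(1,\ell_n/\delta);n<\sigma]. \tag{14}$$

Given $\mathcal F_n$, this range is visited with probability at most $\min(1,\ell_n/\delta)$. Restart at the first visit. Every counted time $i$ has either $|D_i|\ge c\delta$, or $k_i^\theta\ge c\delta^3$ for some $\theta$.

The bounded submartingale $e^{-\ell_i/\delta}$ has mean increment at least $cD_i^2$ at counted times. So the expected number of times of the first kind is at most $C\delta^{-2}$. At counted times $d\mathbb P_0/d\mathbb P_1\le2$. By Lemma 1, time $i$ is therefore counted and of the second kind with probability at most $C\min(1,(i\delta^2)^{-3/2})$. Summing over $i$ proves (14).

Summing (14) over the scales $\delta=2^jn^{-1/2}$, $j\geq0$, gives

$$\mathbb E_0\sum_{i<n\wedge\sigma}\ell_i\le C\sqrt n. \tag{15}$$

*Step 2: the odds avoid the scale $n^{-1/2}$.* We claim that for every $K$,

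$$\mathbb P_0(1/K\le\sqrt n\,\ell_n\le K,\ n<\sigma)\to0. \tag{16}$$

Let $\lambda_*$ be a median of $\mu_n$, and let $n$ be large. By (6), (15) and Lemma 1, the following hold on $\{n<\sigma\}$ outside an event of probability $C/K'$:

$$(\log R_n)'\le K'\sqrt n,\qquad\int e^{cn(\lambda-\lambda_*)^2}d\mu_n\le K'.$$

These bounds make $R_n(\lambda_*)$ comparable to $\ell_n$. On the event in (16), the belief is then regular at scale $n^{-1/2}$, with a constant that depends only on $K$ and $K'$. Lemma 6 bounds $\pi_n$ away from 1. But $\pi_n\to1$ on $\{\sigma=\infty\}$, and $\mathbb P_0(n<\sigma<\infty)\to0$. Letting $K'\to\infty$ proves (16).

*Step 3: contradiction.* Fix $\epsilon>0$. By (15), for small $\delta$ there is $n\in[\epsilon\delta^{-2}/2,\epsilon\delta^{-2}]$ with $\mathbb E_0[\sqrt n\,\ell_n;n<\sigma]\le C$. For this $n$, (16) shows that the right side of (14) tends to zero with $\delta$. Since $L(\delta,0)\le n+L(\delta,n)$ and $\epsilon$ is arbitrary, $\delta^2\mathbb E_0L(\delta,0)\to0$. Summing over dyadic scales,

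$$\mathbb E_0\sum_{i<n\wedge\sigma}\ell_i^2=o(\log n).$$

By (7), $\mathbb E_0|\log R_{n\wedge\sigma}(\lambda)|=o(\log n)$, where $\lambda$ is the true share.

Since $R_n$ is nondecreasing, $\ell_n\ge R_n(\lambda)\mu_n([\lambda,1])$. Since $\lambda$ has conditional law $\mu_n$, we have $\mathbb P_0(\mu_n([\lambda,1])\le t)\le t$ for all $t$. Thus $\mathbb P_0(\ell_n\le n^{-1/4},\ n<\sigma)\to0$. This contradicts (15), because $\mathbb P_0(\sigma=\infty)>0$. ■

## IV. Ex Post Learning

The exception for atoms in Proposition 1 cannot be removed, however small the atom and whatever mass surrounds it.

*Proposition 2:* Under Assumptions 1 and 2, for every $\lambda_*\in\mathcal A$,

$$\lim_{\ell_0\to0}\mathbb P_{0,\lambda_*}(\ell_\infty=0)=1.$$

*Proof:* Fix a small $\epsilon$. If the $y_i$ were i.i.d. with mean $\lambda$, the posterior mass of the atom $\lambda_*$ would tend to one almost surely when $\lambda=\lambda_*$. Choose $n$ so that in this i.i.d. model the mass exceeds $1-\epsilon/4$ with probability above $1-\epsilon$.

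Now let $\ell_0\to0$. On each history of length $n$, all $\ell_i$ tend to zero and all $a_i,b_i$ tend to one. Also $R_n(\lambda)/R_n(\lambda_*)\to1$ uniformly. So for small $\ell_0$, with probability at least $1-2\epsilon$, the belief at time $n$ satisfies the hypotheses of Lemma 4 with $K=1$ for all large $N$.

Restart there. If $\ell_\infty>0$, then (10) fails for all large $N$. By Fatou's lemma, this has probability at most $C\sqrt\epsilon$. ■

*Corollary 3:* Under Assumptions 1 and 2:

1. $\sup_{\ell_0}\mathbb P_0(\ell_\infty=0)=\lim_{\ell_0\to0}\mathbb P_0(\ell_\infty=0)=\mathbb H(\mathcal A)$.
2. If $\mathbb H$ is atomless and $\theta=0$, then for every $\ell_0$, almost surely a positive limiting fraction of the normal agents takes the wrong action.
3. For every $\mathbb H$ and $\ell_0$, we have $\mathbb P_1(\ell_\infty=\infty)>0$.

*Proof:* Part 1 follows from Propositions 1 and 2 and dominated convergence. In part 2, the limiting fraction is $1-a(\ell_\infty)$, which is positive by Proposition 1.

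For part 3, let $\underline\lambda=\min\Lambda$. On $\{0<\ell_\infty<\infty\}$, the laws of the actions in the two states are equivalent. On this event, the limiting frequency of action 0 therefore lies in both $a(\ell_\infty)\Lambda$ and $b(\ell_\infty)\Lambda$. Since $b(\ell)/a(\ell)\le1/\ell$, this forces $\ell_\infty\le1/\underline\lambda$.

Along an initial run of action 1, $R_n(\underline\lambda)$ increases and $\ell_n\ge R_n(\underline\lambda)$. The growth is geometric as long as $\ell_n$ stays bounded. So some finite run gives $\ell_n>2/\underline\lambda$. From there, the $\mathbb P_1$-martingale $1/\ell_n$ has a limit below $\underline\lambda$ with probability at least $1/2$, and then $\ell_\infty=\infty$. ■

The failure in Proposition 1 can occur even when no fixed social belief creates an identification problem. Let $\log\lambda$ have an atomless law on a compact perfect set of negative numbers that is linearly independent over the rationals [15]. The support of $\mathbb H$ meets each nontrivial dilation of itself in at most one point. So if the odds were frozen at any value $\ell$, the frequencies $\lambda a(\ell)$ and $\lambda b(\ell)$ would have mutually singular laws, and the actions would reveal $\theta$ almost surely. In equilibrium, the odds adjust to the data, and state 0 is almost surely not revealed.

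## V. Conclusions

We asked which priors over the share of stubborn agents permit ex post learning. Under Assumptions 1 and 2, the state that stubborn agents favor is always learned with positive probability. The other state is learned with positive probability, for some initial odds, exactly when the prior has an atom.

The results concern fully stubborn agents and do not cover intermediate biases or Gaussian signals. For fixed initial odds, we have also not determined at which atoms learning has positive probability.

## Appendix: Stability and Reachability of Confounded Beliefs

### A. Proof of Lemma 2

News about $\lambda$ perturbs $D_n$ by terms of the order of the posterior variances, which need not be summable. We remove these terms by shifting $D_n$. What remains is of the order of the third moments, which Lemma 1 controls for every prior.

Let $\delta=\ell_0$. We choose a small $\alpha$, then a large $T$, then $\epsilon_*$. Put $\eta_n=(T+n\delta^2)^{-5/4}$. Let $\tau$ be the first time that one of the following fails:

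- (a) $|m_n^\theta-m_0^\theta|\le\alpha\delta$ and $k_n^\theta\le\delta^3\eta_n$, for $\theta=0,1$;
- (b) $|D_n|\le\alpha\delta$.

Near zero, the function $\ell\mapsto b(\ell)m_0^1-a(\ell)m_0^0$ has derivative at most $-c$. Before $\tau$, its value at $\ell_n$ is within $4\alpha\delta$ of $D_0$, and the steps of $\ell_n$ are $O(\delta\ell_n)$. For small $\alpha$, induction gives $\ell_n\in[\delta/2,2\delta]$ for all $n\le\tau$. It suffices to show that $\mathbb P_0(\tau<\infty)\le1/2$.

Up to $\tau$ we have $d\mathbb P_0/d\mathbb P_1\le2$, so we may bound each part of (a) under the corresponding $\mathbb P_\theta$. For the means, use Doob's inequality. For $k_n^\theta$, use Lemma 1 and the supermartingale maximal inequality on each block $2^jT\le T+n\delta^2<2^{j+1}T$. Condition (a) fails at $\tau$ with probability at most

$$C\Big(\epsilon_*^2/\alpha^2+\epsilon_*^3T^{5/4}+\sum_{j\ge1}(2^jT)^{-1/4}\Big)\le1/4.$$

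Now fix $n<\tau$. We drop the index $n$ and mark time $n+1$ by a plus sign. Let $V^\theta$ be the variance of $\mu^\theta$. Put $g^0=a$, $g^1=b$, $p^\theta=g^\theta m^\theta$, and

$$\xi^\theta=\frac{y_+-p^\theta}{p^\theta(1-p^\theta)}.$$

Then $\xi=\xi^0$ is a bounded $\mathbb P_0$-martingale difference, and $\xi^1=\xi+O(|D|)$. Bayes' rule reads

$$\ell_+=\ell(1+D\xi),\qquad d\mu_+^\theta/d\mu^\theta=1+g^\theta(\lambda-m^\theta)\xi^\theta.$$

Consequently,

$$m^\theta_+=m^\theta+g^\theta V^\theta\xi^\theta,\qquad V^\theta_+=V^\theta+g^\theta\xi^\theta\!\int(\lambda-m^\theta)^3d\mu^\theta-(g^\theta V^\theta\xi^\theta)^2.$$

Define

$$\Gamma=\ell\,(b'm^1-a'm^0),\qquad W=b^2V^1-a^2V^0,\qquad d=D/\delta,\qquad e=\eta+\eta^{2/3}|d|.$$

We have $-\Gamma\asymp\delta$ and $V^\theta\le\delta^2\eta^{2/3}$, and the third central moments are $O(\delta^3\eta)$. Taylor's formula gives

$$\begin{aligned}D_+&=D+(\Gamma D+W)\xi+O(\delta^4d^2+\delta^3e),\\ W_+&=W+O(\delta^3\eta)\,\xi+O(\delta^4e),\\ \Gamma/\Gamma_+&=1-D\xi+O\big(\delta^2|d|+\delta^2\eta^{2/3}\big).\end{aligned}$$

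Here and below, the coefficients of $\xi$ are $\mathcal F_n$-measurable. The shifted variable $z=(D+W/\Gamma)/\delta$ therefore satisfies

$$z_+=z+\Gamma z\,\xi+O(\delta e)\,\xi+O(\delta^2e+\delta^3d^2).$$

The function $f(z)=\sqrt{z^2+\eta^2}$ is convex, with $|f'|\le1$, $f''\le1/\eta$ and $z^2f''\le\eta$. We separate the two martingale terms by using $2f(z+t_1+t_2)\le f(z+2t_1)+f(z+2t_2)$. This gives

$$\mathbb E_0[f(z_+)\mid\mathcal F_n]-f(z)\le C\delta^2\big(\eta+e^2/\eta+e+\delta d^2\big)\le C\delta^2\eta+C(\eta^{1/3}+\delta)D^2.$$

The stopped martingale $\ell_n/\delta$ is bounded, so $\mathbb E_0\sum_{n<\tau}D_n^2\le C$. Also $\sum\delta^2\eta_n\le CT^{-1/4}$, and $|z-d|\le CT^{-5/6}$ whenever (a) holds. Since $\eta_n$ decreases, $F_n=\sqrt{z_n^2+\eta_n^2}$ satisfies

$$\mathbb E_0F_{n\wedge\tau}\le C(\epsilon_*+T^{-1/4}).$$

If (b) fails at $\tau$ while (a) holds, then $F_\tau\ge\alpha/2$. For large $T$ and small $\epsilon_*$, this has probability at most $1/4$. ■

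### B. Proof of Lemma 3

We use two standard theorems.

- *Diffusion approximation* [16, Ch. 7, Theorem 4.1]. Consider a diffusion with continuous coefficients whose martingale problem is well posed. A sequence of processes converges to it in law if the initial values converge and, up to the exit from each bounded set, the jumps vanish and the accumulated conditional means and covariances approach the integrals of its coefficients.
- *Support theorem* [17]. A diffusion with smooth coefficients stays, with positive probability, in any neighborhood of a finite trajectory obtained by replacing the noise in its Stratonovich equation by a smooth control. Boundedness of the coefficients can be arranged by cutting them off away from the trajectory.

Suppose the lemma is false. Then there is a sequence of $(K,\delta)$-separated beliefs with $\delta\to0$ such that

$$\mathbb P_0(1/L\le\ell_\infty/\delta\le L)\to0\quad\text{for every }L. \tag{17}$$

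*Step 1: the scaling limit.* Pass to a subsequence along which $\lambda_*$ and $\ell_0/\delta\in[1/K,K]$ converge, and the laws of $x$ under $\mu_0^\theta$ converge to probability measures $\bar\mu^\theta$. These have Gaussian tails. By separation, there are $x_*$ and $\alpha>0$ with

$$\bar\mu^0(x<x_*-2\alpha)>0,\qquad\bar\mu^1(x>x_*+2\alpha)>0. \tag{18}$$

Let $M^\theta(t,y)$ be the mean of the *tilted measure* proportional to $e^{xy-x^2t/2}\bar\mu^\theta(dx)$. These functions are smooth and nondecreasing in $y$. Since each $R_0$ is nondecreasing, $M^1\ge M^0$.

With $\varsigma=\lambda_*(1-\lambda_*)$, consider the rescaled process

$$(t,Y,\tilde Y,r)=\big(n\delta^2/\varsigma,\ \delta S_n,\ \delta\tilde S_n,\ \kappa\lambda_*\ell_n/\delta\big),$$

and put $\Delta=M^1(t,\tilde Y)-M^0(t,Y)\ge0$. The following estimates are uniform until the process leaves a fixed bounded set. By (2),

$$s_{n+1}=\frac{y_{n+1}-\lambda_*}\varsigma+O(\delta^2),\qquad\tilde s_{n+1}-s_{n+1}=\frac{(1-y_{n+1})\kappa\ell_n}{(1-\lambda_*)^2}+O(\delta^2).$$

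Since $s_i^2=1/\varsigma+(1-2\lambda_*)s_i/\varsigma+O(\delta^2)$, both $\delta^2\sum s_i^2$ and $\delta^2\sum\tilde s_i^2$ equal $t+o(1)$. So $u_n=e^{xY-x^2t/2+o(1)}$ locally uniformly in $x$, and $u_n\le e^{xY}$. The same holds for $v_n/v_0$ with $\tilde Y$ in place of $Y$.

By the uniform tail bound, the moments of $x$ under $\mu_n^\theta$ are within $o(1)$ of those of the tilted measures. In particular, $D_n=\delta(\Delta-r+o(1))$. Computing conditional means and covariances under $\mathbb P_0$ gives the coefficients of

$$dY=M^0dt+dB,\qquad d\tilde Y=dY+r\,dt,\qquad dr=r(\Delta-r)\,dB, \tag{19}$$

where $B$ is a Brownian motion.

The first equation is the usual filtering representation of a Brownian motion with a random drift drawn from $\bar\mu^0$. The tilted measure is the posterior of that drift. Since $r$ is a nonnegative local martingale, (19) does not explode, and $r$ stays positive. So (19) is well posed, and the rescaled process converges to its solution, whose law we call $P$.

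For a small constant $\epsilon$, let $\mathcal O$ be the open set where $|\Delta-r|<\epsilon r$ and both tilted measures have third absolute central moment below $(\epsilon r)^3$. Suppose the diffusion visits $\mathcal O$ with positive probability. Then, with probability bounded below, the social belief reaches (8) with $\ell_n/\delta$ in a fixed compact subset of $(0,\infty)$. Lemma 2 then contradicts (17). So $\mathcal O$ is almost surely never visited.

Let $\mathcal S$ be the closed set of points all of whose neighborhoods are visited with positive probability. We finish by finding a point of $\mathcal S$ in $\mathcal O$.

By the support theorem and the Markov property, $\mathcal S$ is invariant under the controlled system $\dot y=\omega$, $\dot{\tilde y}=\omega+r$,

$$\frac{d}{dt}\log r=(\Delta-r)\Big(\omega-M^0+r-\frac\Delta2\Big)-\frac12\big(\partial_yM^1-\partial_yM^0\big). \tag{20}$$

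Letting $\omega\to\infty$, we see that $\mathcal S$ is also invariant under the flow

$$s\mapsto(t,\ y+s,\ \tilde y+s,\ r(s)),\qquad\frac d{ds}\frac1r=1-\frac\Delta r,\qquad s\ge0. \tag{21}$$

*Step 2: pulling the posteriors apart.* We claim that $\mathcal S$ contains a sequence of points with

$$r\ge1,\qquad\tilde y/(1+t)\text{ bounded},\qquad y/(1+t)\to-\infty. \tag{22}$$

Let $\zeta_L$ be the time at which $r$ hits a level $L>r_0$, and let $\zeta=\lim_{L\to\infty}\zeta_L$. Let $Q$ be the law of the system, up to $\zeta$, when $\tilde Y$ is a Brownian motion with a random drift drawn from $\bar\mu^1$. By Girsanov's theorem, $dQ/dP=r/r_0$ up to each $\zeta_L$.

On the event that $r$ stays in $(1/L,L)$ forever, $P$ and $Q$ are equivalent. There, both tilted measures are consistent posteriors, so their third absolute central moments tend to zero. Also $\int(\Delta-r)^2dt<\infty$. Such paths visit $\mathcal O$, so the event is null. Hence $r\to0$ almost surely under $P$.

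It follows that $P(\zeta_L<\infty)=r_0/L$, and so $Q(\zeta_L<\infty)=1$. Since $1/r$ is a positive local martingale under $Q$, we have $r\to\infty$ as $t\uparrow\zeta$.

Take a typical $Q$-path. It lies in $\mathcal S$, and $\tilde Y/(1+t)$ is bounded along it. If $\zeta=\infty$ or $\int_0^\zeta r\,dt=\infty$, the path itself gives (22).

Otherwise, $\mathcal S$ contains points with $(t,y,\tilde y)$ bounded and $r\to\infty$. By (20), a control $\omega=-r+O(1)$ holds $r$ constant while $(t,y,\tilde y)$ stays in a fixed bounded set. For any fixed $L$, running it for time $L/r$ lowers $y$ by $L+o(1)$ and changes $t$ and $\tilde y$ by $o(1)$. This gives (22) again.

*Step 3: matching the odds to the gap.* Take a large $L_0$, and then a sufficiently late point of (22). Put $L=L_0(1+t)$ and follow (21) for $s\in[0,2L]$.

By (18), $M^1(t,y)\ge x_*+\alpha$ whenever $y/(1+t)$ is large enough, and $M^0(t,y)\le x_*-\alpha$ whenever it is negative enough. So for $s\in[L,2L]$, the functions

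$$p(s)=M^1(t,\tilde y+s)-x_*,\qquad q(s)=x_*-M^0(t,y+s)$$

are at least $\alpha$. Their sum is $\Delta(s)$.

Both $1/p$ and $1/q$ are monotone, with variation at most $1/\alpha$. By the Hardy–Littlewood maximal inequality, there is $s_*\in[4L/3,5L/3]$ such that, on $[L,2L]$, each differs from its value at $s_*$ by at most $\eta|s-s_*|$, where $\eta=C/(\alpha L)$. With $d=\Delta(s_*)\ge2\alpha$ and $z=d|s-s_*|$, this gives

$$|f(s_*)/f(s)-1|\le\eta z\qquad\text{for }f=p,\ q,\ \Delta. \tag{23}$$

Solving (21),

$$\frac d{r(s_*)}=\frac d{r(L)}\exp\Big(-\int_L^{s_*}\Delta\Big)+d\int_L^{s_*}\exp\Big(-\int_s^{s_*}\Delta\Big)ds.$$

Let $L_0\to\infty$, so that $\eta\to0$. By (23), $\exp(-\int_s^{s_*}\Delta)$ tends to $e^{-z}$ for fixed $z$. It is also at most $(1+\eta z)^{-1/\eta}\le(1+z/2)^{-2}$. So the second term tends to 1.

Since $\Delta\ge0$, we have $1/r(L)\le1+L$. The first term is therefore at most $2dL(1+dL/6)^{-2}$, which tends to 0. Thus $r(s_*)/d\to1$.

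Finally, (23) shows that each $M^\theta$ moves by at most $2\eta d$ while $|s-s_*|\le1/d$. The mean of a tilted measure is the derivative of its cumulant generating function. So at $s_*$, under either tilted measure, the mean of $\cosh((x-M^\theta)/d)$ is at most $e^{2\eta}$. The third absolute central moments are therefore $o(d^3)$.

For large $L_0$, the point reached at $s_*$ lies in $\mathcal S\cap\mathcal O$. This is the required contradiction. ■

## References

[1] A. Banerjee, "A simple model of herd behavior," *Quarterly Journal of Economics*, vol. 107, pp. 797–817, 1992.

[2] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *Journal of Political Economy*, vol. 100, pp. 992–1026, 1992.

[3] L. Smith and P. N. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, pp. 371–398, 2000.

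[4] D. Acemoglu, M. Dahleh, A. Ozdaglar, and A. Tahbaz-Salehi, "Observational learning in an uncertain world," in *Proc. IEEE Conference on Decision and Control*, 2010.

[5] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Advances in Applied Mathematics*, vol. 3, pp. 50–73, 1982.

[6] A. McLennan, "Price dispersion and incomplete learning in the long run," *Journal of Economic Dynamics and Control*, vol. 7, pp. 331–347, 1984.

[7] N. M. Kiefer and Y. Nyarko, "Optimal control of an unknown linear process with learning," *International Economic Review*, vol. 30, pp. 571–586, 1989.

[8] T. Kaji, M. Kandori, and Y. Yamamoto, "Persistent misperception with correctly specified models, Part I: General smooth policy," arXiv:2611.39026, 2026.

[9] ——, "Persistent misperception with correctly specified models, Part II: Rational under-learning," arXiv:2611.39027, 2026.

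[10] D. Acemoglu, V. Chernozhukov, and M. Yildiz, "Fragility of asymptotic agreement under Bayesian learning," *Theoretical Economics*, vol. 11, pp. 187–225, 2016.

[11] M. O. Jackson, S. Malladi, and D. McAdams, "The fragility of social learning with noisy messages," arXiv:2608.18283, 2026.

[12] W. Huang, "Learning about informativeness," arXiv:2406.05299, 2024.

[13] M. Frick, R. Iijima, and Y. Ishii, "Misinterpreting others and the fragility of social learning," *Econometrica*, vol. 88, pp. 2281–2328, 2020.

[14] X. Wang, "Fragility of confounded learning," arXiv:2106.07712, 2021.

[15] J. von Neumann, "Ein System algebraisch unabhängiger Zahlen," *Mathematische Annalen*, vol. 99, pp. 134–141, 1928.

[16] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. New York: Wiley, 1986.

[17] D. W. Stroock and S. R. S. Varadhan, "On the support of diffusion processes with applications to the strong maximum principle," in *Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 3, pp. 333–359, 1972.
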